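\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathcal D}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}
\title[Exact convergence region of inertial FRAB splitting]{The inertial forward-reflected-anchored-backward algorithm for non-monotone inclusions: exact convergence region and sharp variation bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
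\maketitle

{\small\noindent{\bf Abstract.}
We determine all step sizes and inertial parameters for which the forward-reflected-anchored-backward algorithm, with two or any other number of inertial terms, is guaranteed to converge strongly. The forward operator is Lipschitz continuous, and monotonicity of the sum is replaced by a weak Minty inequality at the solutions and demiclosedness. The necessary and sufficient condition is that one explicit polynomial be positive on $(0,4]$. This strictly extends a theorem of Tran and gives its optimal parameter range. We also quantify the strong convergence. Suppose that the sum is maximally cohypomonotone, the polynomial is positive on $[0,4]$, and the anchoring weights are $\alpha/k+O(k^{-2})$. Then the iterates have uniformly bounded $p$-variation exactly when $p\ge2$ and $p\alpha>1-\sum_j\theta_j$, where the $\theta_j$ are the inertial parameters. For $p=2$ this gives the optimal bound $O(\varepsilon^{-2})$ on the number of $\varepsilon$-fluctuations.

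\noindent{\bf [MSC Classification]} 47H05; 47J20; 47J25; 49J40; 65K15}

\section{Introduction}

Throughout, $H$ is a real Hilbert space, $F:H\to2^H$ is a set-valued operator and $G:H\to H$ is Lipschitz continuous with constant $L>0$. Our subject is the problem
\begin{equation}\label{inc}
\text{find } u^*\in H \text{ with } 0\in Fu^*+Gu^*,
\end{equation}
whose solution set is denoted by $Z=\zer(F+G)$. When $F$ is a normal cone, \eqref{inc} is a variational inequality. When $F$ is a subdifferential and $G$ a gradient, it is the optimality condition of a composite minimization problem.

The forward-backward method \cite{LM} can fail if $G$ is merely monotone. Tseng \cite{Tseng} repaired this with a second evaluation of $G$. Malitsky and Tam \cite{MT} obtained weak convergence with a single evaluation, using
\[
u_{k+1}=J_{\gamma F}(u_k-2\gamma Gu_k+\gamma Gu_{k-1}),\qquad 0<\gamma L<\tfrac12,
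\]
where $J_{\gamma F}=(\Id+\gamma F)^{-1}$. To obtain strong convergence, Izuchukwu, Reich, Shehu and Taiwo \cite{IRST} added an anchor $w^*$ in the manner of Halpern \cite{Hal}. Izuchukwu, Aphane and Aremu \cite{IAA} then introduced the two-step inertial forward-reflected-anchored-backward (FRAB) algorithm
\begin{equation}\label{two}
\left\{\begin{aligned}
w_k&=u_k+\theta_1(u_k-u_{k-1})+\theta_2(u_{k-1}-u_{k-2}),\\
u_{k+1}&=J_{\gamma F}\big(\lambda_kw^*+(1-\lambda_k)w_k-\gamma Gu_k\\
&\hspace{35mm}-\gamma(1-\lambda_k)(Gu_k-Gu_{k-1})\big).
\end{aligned}\right.
\end{equation}
Tran \cite{Tran} considered a maximal $\mu_F$-monotone $F$ and a $\mu_G$-monotone $G$ with
\begin{equation}\label{tranop}
\mu_F+\mu_G\ge0,\qquad 1+\gamma\mu_F>0,\qquad Z\ne\emptyset .
\end{equation}
The main theorem of \cite{Tran} states that $u_k\to P_Zw^*$ if $\lambda_k\to0$, $\sum\lambda_k=\infty$ and
\begin{equation}\label{tranpar}
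0\le\theta_1<\frac{1-2\gamma L}3,\qquad \frac{3\theta_1-1+2\gamma L}{3+4\theta_1}<\theta_2\le0 .
\end{equation}
(We write \eqref{two} in the form used in the proofs of \cite{Tran}.) That theorem has three limitations. Condition \eqref{tranop} makes $F+G$ monotone, condition \eqref{tranpar} is only sufficient, and the conclusion is qualitative.

For sums that are not monotone, Suzuki and Slavakis \cite{SS} and Pesquet and Rold\'an \cite{PR} recently proved weak convergence of reflected methods without an anchor. They use weak Minty conditions \cite{DDJ} and sufficient step-size rules. Other anchored methods with one evaluation of $G$ have an $O(1/k)$ last-iterate residual \cite{CZ,SHARP}, and the method of \cite{SHARP} converges strongly on monotone problems. These methods use specific anchoring weights, and a residual bound does not quantify the convergence of the iterates. For Halpern-type iterations, the latter has been quantified by rates of metastability \cite{Koh,DL}. For linear ergodic averages, Jones, Ostrovskii and Rosenblatt \cite{JOR} proved the stronger property of bounded $2$-variation; see also \cite{AR}.

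We address all three limitations, for any number of inertial terms.
\begin{enumerate}
\item Theorem \ref{main} gives a \emph{necessary and sufficient} condition on $\gamma$ and the $\theta_j$ for strong convergence, with all boundary cases decided. The sum $F+G$ need not be monotone, and the conditions on $\lambda_k$ are those of \cite{Tran}. For monotone sums the region strictly contains \eqref{tranpar}, and it cannot be enlarged even under \eqref{tranop}.
\item Theorem \ref{var} treats weights $\lambda_k=\alpha/k+O(k^{-2})$ and finds exactly the exponents $p$ for which the iterates have bounded $p$-variation. For example, under \eqref{tranop} and \eqref{tranpar} with $\lambda_k=1/(k+1)$,
\[
\sum_j\|u_{k_{j+1}}-u_{k_j}\|^2\le CR^2\qquad\text{for all } k_1<k_2<\cdots .
\]
Here $R$ bounds the distances from the anchor and the starting points to $P_Zw^*$, and $C$ depends only on $\gamma L,\theta_1,\theta_2$.
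\end{enumerate}

Several tools are borrowed. Our Lyapunov function is a required supply in the sense of Willems \cite{Wil}; see \cite{LRP} for control methods in the analysis of algorithms. Examining a non-monotone energy at its large values follows Maing\'e \cite{Mai}, and irregular anchoring weights were used for counterexamples in \cite{Suz}. Comparing an anchored method with a Halpern proximal sequence is an idea of Yoon and Ryu \cite{YR}, also used in \cite{SHARP}. The splitting into long and short variations is standard in harmonic analysis \cite{JSW}.

Section \ref{pre} collects definitions and auxiliary estimates. Section \ref{alg} contains the algorithm and the two theorems. Section \ref{app} specializes them to optimization problems and variational inequalities, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}

The letter $C$ denotes constants that may change from line to line. They depend only on the scalar parameters under discussion, including the anchoring weights, and never on $H$, the operators or the starting points. We write $O(t)$ for a scalar or vector of norm at most $Ct$.

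\subsection{Some notions on sequences}

For $p\ge1$, the \emph{$p$-variation} of a sequence $\{x_k\}_{k\ge1}$ in $H$ is
\[
\Var_p(x_k)=\sup_{k_1<k_2<\cdots}\Big(\sum_j\|x_{k_{j+1}}-x_{k_j}\|^p\Big)^{1/p}.
\]
It is a seminorm and is nonincreasing in $p$. The sequence has $N$ \emph{$\varepsilon$-fluctuations} if there are $i_1<j_1\le\dots\le i_N<j_N$ with $\|x_{j_l}-x_{i_l}\|\ge\varepsilon$ for all $l$. In that case $N\le(\Var_p(x_k)/\varepsilon)^p$.

\begin{lemma}\label{seq}
\begin{itemize}
\item[(a)] If $s_i$ is the $p$-variation of $\{x_k\}$ over $2^i\le k\le2^{i+1}$, then $\Var_p(x_k)\le\Var_p(x_{2^i})+3(\sum_{i\ge0}s_i^p)^{1/p}$.
\item[(b)] Suppose that $|\sum_{k\in I}a_k|\le B$ for all subintervals $I$ of a finite integer interval, on which $\{t_k\}\subset[0,t]$ is monotone. Then $|\sum_{k\in I}t_ka_k|\le tB$ for all such $I$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $\tilde x_k=x_{2^i}$ on the block $[2^i,2^{i+1})$. Inside a block, $x-\tilde x$ has the same increments as $x$. An increment of $x-\tilde x$ from block $i$ to block $i'>i$ has norm at most $s_i+s_{i'}$, and each block is left at most once and entered at most once. Minkowski's inequality gives the claim.

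(b) Write $t_k=\int_0^t\mathbf 1_{\{t_k>x\}}\,dx$ and note that $\{k:t_k>x\}$ is an interval.
\end{proof}

\subsection{Generalized monotone operators}

We refer to \cite{BC} for the standard theory. An operator $A$ is (maximal) $\mu$-monotone if $A-\mu\Id$ is (maximal) monotone.

\begin{definition}
Let $A:H\to2^H$ and $\rho\ge0$. A point $\bar u\in H$ is a \emph{$\rho$-weak Minty point} of $A$ if
\begin{equation}\label{minty}
\langle v,u-\bar u\rangle\ge-\rho\|v\|^2\qquad\text{whenever } v\in Au .
\end{equation}
The operator $A$ is \emph{demiclosed at $0$} if $v_n\in Au_n$, $u_n\rightharpoonup u$ and $v_n\to0$ imply $0\in Au$. It is \emph{maximally $\rho$-cohypomonotone} if $M=(A^{-1}+\rho\Id)^{-1}$ is maximal monotone.
\end{definition}

Note that $v\in Au$ if and only if $v\in M(u+\rho v)$. In particular $\zer A=\zer M$. The following facts are known; compare \cite{BMW}.

\begin{lemma}\label{cohypo}
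Let $A$ be maximally $\rho$-cohypomonotone. Then $A$ is demiclosed at $0$ and its zeros are $\rho$-weak Minty points. If $\gamma>\rho$ and $r=\rho/\gamma$, then $J_{\gamma A}$ is single-valued, everywhere defined, and Lipschitz with constant $\max\{1,r/(1-r)\}$.
\end{lemma}
\begin{proof}
The first two claims hold because the graph of $M$ is sequentially weak--strong closed and monotone. Let $N=2J_{(\gamma-\rho)M}-\Id$, which is nonexpansive. Writing $u+\gamma v=(u+\rho v)+(\gamma-\rho)v$ gives
\[
J_{\gamma A}=\frac{(1-2r)\Id+N}{2(1-r)},
\]
and the last claim follows.
\end{proof}

\subsection{Estimates for a comparison sequence}

This subsection is needed only for Theorem \ref{var}. Let $T:H\to H$ be nonexpansive, with a fixed point of norm at most $R$. For $a>0$ define
\begin{equation}\label{hal}
\beta_k=\frac a{k+a},\qquad x_1=0,\qquad x_{k+1}=(1-\beta_k)Tx_k .
\end{equation}
The points $x_k$ and $Tx_k$ stay within distance $R$ of the fixed point, so their norms are at most $2R$. For $1\le j\le n$ and $h\ge1$ we have
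\begin{equation}\label{prod}
\prod_{k=j}^{n-1}(1-\beta_k)\le\prod_{k=j}^{n-1}(1+\beta_k)^{-1}\le C\Big(\frac jn\Big)^a,\qquad 0<\beta_j-\beta_{j+h}\le\frac{ah}{j^2},
\end{equation}
and $\beta_j-\beta_{j+h}$ decreases in $j$.

\begin{lemma}\label{halvar}
If $p\ge2$ and $pa>1$, then $\Var_p(x_k)\le CR$.
\end{lemma}
\begin{proof}
The identity $\|sX-tY\|^2=st\|X-Y\|^2+(s-t)(s\|X\|^2-t\|Y\|^2)$ gives, for all $x,y\in H$,
\begin{multline}\label{basic}
\|(1-\beta_j)Tx-(1-\beta_k)Ty\|^2\le(1-\beta_j)(1-\beta_k)\|x-y\|^2\\
+(\beta_j-\beta_k)\big((1-\beta_k)\|Ty\|^2-(1-\beta_j)\|Tx\|^2\big).
\end{multline}
Let $b_k$ be Browder's approximant \cite{Bro}, the unique solution of $b_k=(1-\beta_k)Tb_k$. It also lies within distance $R$ of the fixed point. Put
\[
\phi_k=(1-\beta_k)\|Tb_k\|^2,\qquad N_k=(1-\beta_k)\|Tx_k\|^2,\qquad \tau_k=\|x_k-b_k\|,
\]
so that $\phi_k,N_k\in[0,4R^2]$.

\emph{Step 1: dyadic times.} By \eqref{basic}, $\beta_j\|b_k-b_j\|^2\le(\beta_j-\beta_k)(\phi_k-\phi_j)$ for $j<k$. Hence $\phi_k$ is nondecreasing and
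\begin{equation}\label{brow}
\|b_k-b_j\|^2\le\frac{k-j}k(\phi_k-\phi_j).
\end{equation}
Thus $\Var_2(b_k)\le2R$. By Cauchy--Schwarz,
\[
\sum_{2^l\le k<2^{l+1}}\|b_{k+1}-b_k\|\le\eta_l:=(\phi_{2^{l+1}}-\phi_{2^l})^{1/2}.
\]
Since $\tau_{k+1}\le(1-\beta_k)\tau_k+\|b_{k+1}-b_k\|$, \eqref{prod} yields
\[
\max_{2^i\le k\le2^{i+1}}\tau_k\le C2^{-ai}R+C\sum_{l\le i}2^{-a(i-l)}\eta_l .
\]
By Young's convolution inequality, the squares of these maxima sum to at most $CR^2$. It follows that $\Var_2(x_{2^i})\le CR$. It also follows that the numbers
\[
\omega_0=R^2,\qquad \omega_i=\phi_{2^{i+3}}-\phi_{2^{i-1}}+\max_{2^i\le k\le2^{i+2}}\tau_k^2\quad(i\ge1)
\]
satisfy $\sum_i\omega_i\le CR^2$. By \eqref{brow}, $\|x_k-x_{k'}\|^2\le8\omega_i$ for $k,k'\in[2^i,2^{i+2}]$.

\emph{Step 2: averages of $N_k$.} We claim that
\begin{equation}\label{avg}
\Big|\sum_{k\in I}(N_k-\phi_{2^i})\Big|\le C2^i\omega_i\qquad\text{for every interval } I\subset[2^i,2^{i+2}).
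\end{equation}
This is clear for $i=0$. For $i\ge1$ take $n\in\{2^{i-1},2^{i+3}\}$. By \eqref{basic},
\[
(\beta_k-\beta_n)(N_k-\phi_n)\le\|x_k-b_n\|^2-\|x_{k+1}-b_n\|^2 .
\]
For $k\in[2^i,2^{i+2}]$ we have $\|x_k-b_n\|^2\le2\omega_i$, and $|\beta_k-\beta_n|^{-1}$ is monotone in $k$ and at most $C2^i$. Divide by $|\beta_k-\beta_n|$, sum over $I$, and apply Lemma \ref{seq}(b) to the right-hand side. The two choices of $n$ give
\[
\sum_{k\in I}(N_k-\phi_{2^{i+3}})\le C2^i\omega_i,\qquad \sum_{k\in I}(\phi_{2^{i-1}}-N_k)\le C2^i\omega_i .
\]
Since $|\phi_n-\phi_{2^i}|\le\omega_i$, this proves \eqref{avg}.

\emph{Step 3: increments inside a block.} Let $2^i\le n<n+h\le2^{i+1}$, and let $l_0\le i$ be the least integer with $2^{l_0}\ge h$. Put
\[
W_j=\|x_{j+h}-x_j\|^2,\qquad \Pi_j=\prod_{k=j}^{n-1}(1-\beta_k)(1-\beta_{k+h}).
\]
Iterating \eqref{basic} gives
\[
W_n\le\Pi_{2^{l_0}}W_{2^{l_0}}+\sum_{j=2^{l_0}}^{n-1}\Pi_{j+1}(\beta_j-\beta_{j+h})(N_{j+h}-N_j).
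\]
Here $\Pi_j$ increases in $j$, and $\Pi_j\le C(j/n)^{2a}$ for $j\ge h$. Also $W_{2^{l_0}}\le16h2^{-l_0}\omega_{l_0}$. For $l\ge l_0$, \eqref{avg} shows that the sums of $N_{j+h}-N_j$ over subintervals of $[2^l,2^{l+1})$ are $O(2^l\omega_l)$. Two applications of Lemma \ref{seq}(b) on each such block yield
\[
W_n\le C\sum_{l=l_0}^i2^{-2a(i-l)}\frac h{2^l}\,\omega_l .
\]
Since $h2^{-l}\le(h2^{-l})^{2/p}$, we obtain
\[
W_n\le C\Big(\frac h{2^i}\Big)^{2/p}\Omega_i,\qquad \Omega_i=\sum_{l\le i}2^{-2(a-1/p)(i-l)}\omega_l .
\]
The gaps $h$ of any partition of $[2^i,2^{i+1}]$ sum to at most $2^i$, so $s_i^p\le C\Omega_i^{p/2}$. As $a>1/p$, we have $\sum\Omega_i\le CR^2$. As $p\ge2$, this gives $\sum s_i^p\le CR^p$. Step 1 and Lemma \ref{seq}(a) finish the proof.
\end{proof}

\begin{lemma}\label{halres}
Let $T$ be firmly nonexpansive, let $\delta_k=x_k-Tx_k$, and let $0<\sigma\le1$ with $\sigma<a$. Then $\sum_{k=n}^{2n-1}\|\delta_k\|^2\le CR^2n^{-\sigma}$ for all $n\ge1$.
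\end{lemma}
\begin{proof}
For $1\le h\le n$ put $A_k=\|x_{k+h}-x_k\|$ and $B_k=\|Tx_{k+h}-Tx_k\|\le A_k$. Then
\[
A_{k+1}\le(1-\beta_k)B_k+2aRh/k^2 .
\]
Iterate this from $k=h$, using \eqref{prod} and $h/k^2\le h^\sigma k^{-1-\sigma}$. We get $A_k\le CR(h/k)^\sigma$ for $k\ge h$. Firm nonexpansiveness gives
\[
\|\delta_{k+h}-\delta_k\|^2\le A_k^2-B_k^2\le A_k^2-A_{k+1}^2+4aRhA_{k+1}/k^2 .
\]
Hence $\sum_{k=n}^{2n-1}\|\delta_{k+h}-\delta_k\|^2\le CR^2(h/n)^{2\sigma}$. Moreover $\delta_k=x_k-x_{k+1}-\beta_kTx_k$, so $\|\sum_{j=0}^{h-1}\delta_{k+j}\|\le CR(h/n)^\sigma$ for $k\ge n$. The identity
\[
\delta_k=\frac1h\sum_{j=0}^{h-1}\delta_{k+j}-\frac1h\sum_{j=0}^{h-1}(\delta_{k+j}-\delta_k)
\]
now gives $\sum_{k=n}^{2n-1}\|\delta_k\|^2\le CR^2(n/h^2+1)(h/n)^{2\sigma}$. Take $h=\lceil\sqrt n\,\rceil$.
\end{proof}

\section{Algorithm and Convergence analysis}\label{alg}

We allow $m\ge1$ inertial terms of arbitrary sign. The case $m=2$ is \eqref{two}.

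\begin{algorithm}\label{frab}
Choose $\gamma>0$, $\theta_1,\dots,\theta_m\in\R$, $\{\lambda_k\}\subset(0,1)$ and $w^*,u_{1-m},\dots,u_1\in H$. For $k\ge1$ let
\begin{align*}
w_k&=u_k+\sum_{j=1}^m\theta_j(u_{k+1-j}-u_{k-j}),\\
u_{k+1}&\in J_{\gamma F}\big(\lambda_kw^*+(1-\lambda_k)w_k-\gamma Gu_k-\gamma(1-\lambda_k)(Gu_k-Gu_{k-1})\big).
\end{align*}
\end{algorithm}

\begin{assumption}\label{ass}
For given $L>0$ and $\rho\ge0$:
\begin{enumerate}
\item $G$ is $L$-Lipschitz continuous;
\item $Z\ne\emptyset$, and each point of $Z$ is a $\rho$-weak Minty point of $F+G$;
\item $F+G$ is demiclosed at $0$;
\item $\Id+\gamma F$ is surjective.
\end{enumerate}
\end{assumption}

To state the condition on the parameters, put
\[
\ell=\gamma L,\quad r=\frac\rho\gamma,\quad \Theta(\zeta)=1-\sum_{j=1}^m\theta_j\zeta^j,\quad \kappa=\Theta(1),\quad Q(\zeta)=(1-\zeta)\Theta(\zeta).
\]
For $|\zeta|=1$ let $s=|1-\zeta|^2\in[0,4]$, and define
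\begin{equation}\label{psi}
\Psi(s)=\frac{2\re Q(\zeta)}s-2\ell-2r\big(|\Theta(\zeta)|^2-\ell^2s\big).
\end{equation}
The first term equals $1-\sum_j\theta_j\sum_{|n|\le j}\zeta^n$. Hence $\Psi$ is a real polynomial in $s=2-\zeta-\zeta^{-1}$, of degree at most $m$. Our condition is
\begin{equation}\label{P}
\Psi(s)>0\qquad\text{for all } s\in(0,4].\tag{P}
\end{equation}

\begin{remark}\label{compare}
For $m=2$,
\begin{multline*}
\Psi(s)=1-2\ell-\theta_1(3-s)-\theta_2(5-5s+s^2)\\
-2r\big(\kappa^2+\theta_1(1-\theta_2)s+\theta_2s(4-s)-\ell^2s\big).
\end{multline*}
Under \eqref{tranop}, the sum $F+G=(F-\mu_F\Id)+(G+\mu_F\Id)$ is maximal monotone, and Assumption \ref{ass} holds with $\rho=0$. Under \eqref{tranpar} we then have $\Psi\ge1-2\ell-3\theta_1+\frac54\theta_2>0$ on $[0,4]$, and $\kappa<4/3$. So Theorem \ref{main} contains the theorem of \cite{Tran}, and Theorem \ref{var} applies there with $p=2$ and $\alpha=1$.

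The region is strictly larger than \eqref{tranpar}. For $\rho=\theta_2=0$, condition \eqref{P} reads $2\ell-1<\theta_1\le(1-2\ell)/3$, with the right endpoint included. Inertia above $1/3$ is also possible: for $\rho=0$ and $(\theta_1,\theta_2)=(\frac12,-\frac15)$ we have $\Psi=\frac15(s-\frac54)^2+\frac3{16}-2\ell$, so \eqref{P} holds for $\ell<3/32$.
\end{remark}

Let $\DD=\{b\in\CC:\re b>r|b|^2\}$, which is an open disc or half-plane. For $g\in\CC$ let $Q_g(\zeta)=Q(\zeta)-g(1-\zeta)^2$.

\begin{lemma}\label{geom}
Condition \eqref{P} holds if and only if
\begin{equation}\label{disc}
Q_g(\zeta)\in\DD\qquad\text{whenever } |g|\le\ell,\ |\zeta|=1,\ \zeta\ne1 .
\end{equation}
It has the following consequences.
\begin{itemize}
\item[(a)] $8r\ell<1$, $\ell<1$ and $r(1+\ell)<1$.
\item[(b)] $\kappa>0$, the polynomial $\Theta$ has no zero in $|\zeta|\le1$, and $\ell|1-\zeta|<|\Theta(\zeta)|$ for $|\zeta|=1$.
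\item[(c)] If $G$ is $L$-Lipschitz, $F+G$ is maximally $\rho$-cohypomonotone and $Z\ne\emptyset$, then Assumption \ref{ass} holds. Moreover $J_{\gamma F}$ is single-valued and $C$-Lipschitz.
\end{itemize}
\end{lemma}
\begin{proof}
For $r=0$, both conditions say that $\re Q>\ell s$ for $s>0$. For $r>0$, \eqref{disc} says that $|1-2rQ|<1-2r\ell s$ for $s>0$, while
\[
2rs\Psi(s)=(1-2r\ell s)^2-|1-2rQ|^2 .
\]
Under \eqref{P}, $1-2r\ell s$ cannot vanish on $[0,4]$, so it is positive there. This proves the equivalence and $8r\ell<1$. The number $1-g=Q_g(0)$ is the mean of $Q_g$ over the circle, so it lies in the convex set $\DD$. Taking $g=\pm\ell$ completes (a).

By \eqref{disc}, $\re Q>\ell s$ on the circle except at $1$. Hence $\re Q>0$ in the open disc. Also $\kappa$, which is the mean of $2\re Q/s$ over the circle, is positive. These facts give (b).

For (c), note that $x\in J_{\gamma F}y$ if and only if $x=J_{\gamma(F+G)}(y+\gamma Gx)$. By (a) and Lemma \ref{cohypo}, the right-hand side is a strict contraction in $x$ and is Lipschitz in $y$. The remaining claims are in Lemma \ref{cohypo}.
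\end{proof}

We now rewrite the algorithm. Let $\nabla$ denote the backward difference of a sequence, and put
\begin{gather*}
d_k=\nabla u_k,\qquad e_k=\gamma(Gu_k-Gu_{k-1}),\qquad f_k=w_k-e_k-w^*,\\
c_k=d_k-\sum_{j=1}^m\theta_jd_{k-j}-\nabla e_k,\qquad D_k^2=\sum_{j=0}^m\|d_{k+1-j}\|^2 .
\end{gather*}
Then $\|e_k\|\le\ell\|d_k\|$, and the update says that
\begin{equation}\label{res}
\gamma v_{k+1}=-c_{k+1}-\lambda_kf_k\qquad\text{for some } v_{k+1}\in(F+G)u_{k+1}.
\end{equation}
Under \eqref{P} we have $\kappa>0$, and we also define
\begin{gather*}
h_k=\frac1\kappa\Big(\sum_{j=1}^m\theta_j(d_k+\dots+d_{k-j+1})-e_k\Big),\qquad z_k=u_k+h_k,\\
q_k=\frac1\kappa\|c_k\|^2-2\langle c_k,h_k\rangle-2r\|c_k\|^2 .
\end{gather*}
Thus $\kappa z_k=u_k-\sum_j\theta_ju_{k-j}-e_k$ and $c_k=\kappa\nabla z_k$. The vectors $c_{k+1}$, $h_{k+1}$ and $f_k-(u_{k+1}-w^*)$ are all $O(D_k)$.

Let $\nu\in\{0,\dots,m\}$ be the order of vanishing of $\Psi$ at $0$. By \eqref{P}, there is $\psi>0$ with $\Psi(s)\ge\psi s^\nu$ on $[0,4]$.

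\begin{lemma}\label{storage}
Assume \eqref{P}. There are numbers $S_k$, $k\ge1$, such that
\[
0\le S_k\le C\sum_{j=0}^{m-1}\|d_{k-j}\|^2,\qquad S_{k+1}-S_k\le q_{k+1}-\psi\|\nabla^\nu d_{k+1}\|^2 .
\]
\end{lemma}
\begin{proof}
Call an arbitrary sequence of pairs $(d_j,e_j)$ \emph{admissible} if $\|e_j\|\le\ell\|d_j\|$ for all $j$, and define $c_j,h_j,q_j$ from it by the formulas above. We first show that every square-summable admissible sequence indexed by $\mathbb Z$ satisfies
\begin{equation}\label{pars}
\sum_jq_j\ge\psi\sum_j\|\nabla^\nu d_j\|^2 .
\end{equation}
Take Fourier transforms $\hat d(\zeta)=\sum d_j\zeta^j$ in the complexification of $H$. For $\zeta\ne1$ on the circle put $U=\hat d/(1-\zeta)$ and $E=(1-\zeta)\hat e$. Then
\[
\hat c=QU-E,\qquad \hat h=\frac{\hat c}{\kappa(1-\zeta)}-U .
\]
Since $\re\frac1{1-\zeta}=\frac12$, Parseval's identity shows that $\sum q_j$ is the mean over the circle of $\Xi=2\re\langle\hat c,U\rangle-2r\|\hat c\|^2$. Put $B=2\re Q-2r|Q|^2$ and $t=2r\ell s\in[0,1)$, so that $|1-2rQ|^2=1-2rB$. Minimizing over $E$ gives
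\begin{align*}
\Xi+\ell^{-1}\|\hat e\|^2-\ell\|\hat d\|^2
&=(B-\ell s)\|U\|^2-2\re\langle E,(1-2rQ)U\rangle+\frac{1-t}{\ell s}\|E\|^2\\
&\ge\Big(B-\ell s-\frac{\ell s(1-2rB)}{1-t}\Big)\|U\|^2\\
&=\frac{s\Psi(s)}{1-t}\|U\|^2\ge\psi s^\nu\|\hat d\|^2 .
\end{align*}
By admissibility, the mean of $\ell^{-1}\|\hat e\|^2-\ell\|\hat d\|^2$ is nonpositive. This proves \eqref{pars}.

For the sequence produced by the algorithm, define
\[
S_k=\inf\sum_{j\le k}\big(q_j'-\psi\|\nabla^\nu d_j'\|^2\big).
\]
The infimum runs over finitely supported admissible sequences $(d'_j,e'_j)_{j\le k}$ with $e'_k=e_k$ and $d'_j=d_j$ for $k-m<j\le k$. Setting all free entries to zero gives the upper bound on $S_k$. Appending $(d_{k+1},e_{k+1})$ to a competitor for $S_k$ gives a competitor for $S_{k+1}$, and this proves the last inequality of the lemma.

Finally, extend any competitor by requiring $e'_j=0$ and $c'_j=0$ for $j>k$. The extension is admissible, and it decays geometrically because $\Theta$ has no zero in the closed disc. Since $q_j'=0$ for $j>k$, \eqref{pars} gives $S_k\ge0$.
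\end{proof}

\begin{lemma}\label{iss}
Assume \eqref{P}. For every $\bar u\in H$ and $k\ge1$,
\[
\|u_k-\bar u\|\le C\max_{1-m\le j\le1}\|u_j-\bar u\|+C\max_{1\le j\le k}\|z_j-\bar u\| .
\]
\end{lemma}
\begin{proof}
Translate so that $\bar u=0$. Set $u_j=0$ for $j<1-m$ and $e_j=0$ for $j\le0$, and define $\kappa z_j=u_j-\sum_i\theta_iu_{j-i}-e_j$ for all $j$. By Lemma \ref{geom}(b), there are $\varrho>1$ and $\vartheta<1$ such that $\Theta\ne0$ on $|\zeta|\le\varrho$ and $\ell|1-\zeta|\le\vartheta|\Theta(\zeta)|$ on $|\zeta|=\varrho$.

Let $|x|_k^2=\sum_{j\le k}\varrho^{2(j-k)}\|x_j\|^2$. By Parseval's identity, convolution with the Taylor coefficients of a function analytic on $|\zeta|\le\varrho$ increases $|\cdot|_k$ by at most the maximum modulus of that function. Applying this to $(1-\zeta)/\Theta$ and to $1/\Theta$ gives
\[
|e|_k\le\ell|\nabla u|_k\le\vartheta|\kappa z+e|_k,\qquad \|u_k\|\le|u|_k\le C|\kappa z+e|_k .
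\]
Hence $\|u_k\|\le C|z|_k\le C\max_{j\le k}\|z_j\|$, which is the claim.
\end{proof}

\begin{theorem}\label{main}
Let $L>0$, $\rho\ge0$, $\gamma>0$ and $\theta_1,\dots,\theta_m\in\R$. The following are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{P} holds.
\item[(ii)] Whenever $H,F,G$ satisfy Assumption \ref{ass}, $\lambda_k\to0$ and $\sum\lambda_k=\infty$, every sequence generated by Algorithm \ref{frab} converges strongly to the unique point $P_Zw^*$ of $Z$ nearest to $w^*$.
\end{itemize}
If \eqref{P} fails, then (ii) fails for linear operators $F,G$ on $\R^2$ whose sum is maximally $\rho$-cohypomonotone. For $\rho=0$ and $\gamma L<1$ these operators satisfy \eqref{tranop}.
\end{theorem}

\begin{proof}
\emph{(i) implies (ii).} The set $K$ of $\rho$-weak Minty points of $F+G$ is closed and convex, and it contains $Z$. Put $u^*=P_Kw^*$ and $V_k=\kappa\|z_k-u^*\|^2+S_k$. Since $c_{k+1}=\kappa(z_{k+1}-z_k)$,
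\[
2\langle c_{k+1},u_{k+1}-u^*\rangle-2r\|c_{k+1}\|^2=\kappa\|z_{k+1}-u^*\|^2-\kappa\|z_k-u^*\|^2+q_{k+1}.
\]
Insert \eqref{res} into \eqref{minty} and use Lemma \ref{storage}. This gives
\begin{equation}\label{lyap}
V_{k+1}-V_k+\psi\|\nabla^{\nu+1}u_{k+1}\|^2\le\lambda_k\Gamma_k,
\end{equation}
where
\[
\Gamma_k=-2\langle f_k,u_{k+1}-u^*\rangle+2r\langle f_k,2c_{k+1}+\lambda_kf_k\rangle .
\]
Let $R$ be the largest distance from $w^*,u_{1-m},\dots,u_1$ to $u^*$, and let $\Lambda_k^2=1+R^2+\max_{j\le k+1}V_j$. By Lemma \ref{iss}, $\|u_j-u^*\|\le C\Lambda_k$ for $j\le k+1$. Hence $|\Gamma_j|\le C\Lambda_k^2$ for $j\le k$, and $\kappa\|u_{k+1}-u^*\|^2=V_{k+1}+O(\Lambda_kD_k)$. Using $f_k=u_{k+1}-w^*+O(D_k)$, we get
\begin{equation}\label{Gam}
\Gamma_k\le-\frac2\kappa V_{k+1}+2\langle w^*-u^*,u_{k+1}-u^*\rangle+C\Lambda_kD_k+C\lambda_k\Lambda_k^2 .
\end{equation}

\emph{Claim.} Let $k_i\to\infty$, and suppose that $\limsup_i(V_{k_i-N}-V_{k_i+1})/\Lambda_{k_i}^2\le0$ for every $N\ge0$. Then $D_{k_i}=o(\Lambda_{k_i})$.

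To prove it, sum \eqref{lyap} from $k_i-N$ to $k_i$. Since $\lambda_k\to0$, the statement
\begin{equation}\label{order}
\nabla^{l+1}u_{k_i+1-j}=o(\Lambda_{k_i})\qquad\text{for each fixed } j\ge0
\end{equation}
holds for $l=\nu$. Suppose it holds for some $l\ge1$. For fixed $j$ and $N$, and $k=k_i+1-j$,
\[
N\nabla^lu_k=\sum_{n=0}^{N-1}\nabla^lu_{k-n}+o(\Lambda_{k_i})=\nabla^{l-1}u_k-\nabla^{l-1}u_{k-N}+o(\Lambda_{k_i}).
\]
Thus $\limsup_i\|\nabla^lu_k\|/\Lambda_{k_i}\le C/N$ for every $N$, and \eqref{order} holds for $l-1$. The case $l=0$ proves the claim.

\emph{Boundedness.} If $\{V_k\}$ is unbounded, choose $k_i$ with $V_{k_i+1}=\max_{j\le k_i+1}V_j\to\infty$. The claim and \eqref{Gam} give $\limsup_i\Gamma_{k_i}/\Lambda_{k_i}^2\le-2/\kappa$. Then \eqref{lyap} gives $V_{k_i+1}<V_{k_i}$ for large $i$, a contradiction. So $\{V_k\}$, $\{\Lambda_k\}$ and $\{u_k\}$ are bounded.

\emph{Convergence.} Suppose that $\bar V=\limsup V_k>0$, and consider any $k_i\to\infty$ with $V_{k_i+1}\to\bar V$. The claim gives $D_{k_i}\to0$, so $v_{k_i+1}\to0$ by \eqref{res}. By demiclosedness, every weak cluster point $\bar u$ of $\{u_{k_i+1}\}$ lies in $Z\subset K$, and therefore $\langle w^*-u^*,\bar u-u^*\rangle\le0$. By \eqref{Gam}, $\limsup_i\Gamma_{k_i}\le-2\bar V/\kappa$.

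As this holds for every such sequence, there are $\eta>0$ and $k_0$ such that
\[
k\ge k_0,\quad V_{k+1}\ge\bar V-\eta\quad\Longrightarrow\quad V_k\ge V_{k+1}+\lambda_k\bar V/\kappa .
\]
The premise holds for arbitrarily large $k$. Backward induction from such a $k$ gives $V_{k_0}\ge(\bar V/\kappa)\sum_{j=k_0}^k\lambda_j$, which contradicts $\sum\lambda_j=\infty$.

Hence $V_k\to0$, and the claim with $k_i=i$ gives $D_k\to0$. Consequently $u_k=z_k-h_k\to u^*$ and $v_k\to0$, so $u^*\in Z$. Since $Z\subset K$, the point $u^*$ is the unique point of $Z$ nearest to $w^*$.

\medskip
\emph{(ii) implies (i).} Suppose that \eqref{P} fails. By Lemma \ref{geom}, there are $|g|\le\ell$ and $\zeta_0\ne1$ on the circle with $b:=Q_g(\zeta_0)\notin\DD$.

We may assume that $b\ne Q_g(0)$. Indeed, if $Q_g$ is constant, then it is zero and $Q=(1-\zeta)^2$, and we use $g=0$, $\zeta_0=\ii$ instead. If $Q_g$ is nonconstant and $Q_g(0)=b$, the open mapping theorem gives a point of the open disc where $Q_g\notin\overline\DD$. By Poisson's formula and convexity of $\overline\DD$, the same holds on an arc of the circle. All but finitely many points of this arc can serve as $\zeta_0$.

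On $H=\CC=\R^2$ define $\gamma Gu=gu$ and $\gamma Fu=-(b+g)u$. Since $b\notin\DD$, the sum is maximally $\rho$-cohypomonotone. The operator $\Id+\gamma F$ is multiplication by $Q_g(0)-b\ne0$. So Assumption \ref{ass} holds. If $\rho=0$ and $\ell<1$, then \eqref{tranop} holds with $\gamma\mu_G=\re g$ and $\gamma\mu_F=-\re(b+g)$.

For a polynomial $\chi=\sum_ja_j\zeta^j$ write $(\chi u)_k=\sum_ja_ju_{k-j}$. Take $\chi=Q_g-b$ and factor it as $(1-\zeta/\zeta_0)\chi_0(\zeta)$. Equation \eqref{res} reads $(\chi u)_{k+1}=-\lambda_kf_k$. Hence $X_k=\zeta_0^k(\chi_0u)_k$ satisfies
\begin{equation}\label{mode}
X_{k+1}-X_k=-\lambda_k\zeta_0^{k+1}f_k .
\end{equation}

\emph{Case $b\ne0$.} Here $Z=\{0\}$. Take $w^*=1$ and $\lambda_k=(2+\re\zeta_0^{k+1})/(4k)$. If $u_k\to0$, then $X_k\to0$ and $f_k\to-1$. But then \eqref{mode} gives
\[
\re(X_{n+1}-X_1)=\sum_{k=1}^n\lambda_k\big(\re\zeta_0^{k+1}+o(1)\big)\ge\big(\tfrac18-o(1)\big)\log n,
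\]
a contradiction.

\emph{Case $b=0$.} Here $Z=\CC$, and we take $w^*=0$. We can also factor $\chi=(1-\zeta)\chi_1$, and $I_k=X_k-(\chi_1u)_k$ satisfies
\[
I_{k+1}-I_k=\lambda_k(1-\zeta_0^{k+1})f_k .
\]
The coefficient of $u_1$ in $I_1$ is $(\zeta_0-1)\chi(0)\ne0$, so we may choose starting points with $I_1\ne0$.

We choose $\lambda_k$ recursively, which is possible because $f_k$ and $I_k$ do not depend on $\lambda_k$. Suppose that $j-1$ indices before $k$ have been declared \emph{active}. Declare $k$ active if
\[
|f_k|\ge1\qquad\text{or}\qquad|1-\zeta_0^{k+1}|\le2^{-j}|I_k| .
\]
If $k$ is active, pick $\lambda_k\in[\frac1{j+2},\frac1{j+1}]$ with $I_{k+1}\ne0$. Otherwise pick $\lambda_k\in(0,2^{-k}]$ so small that $|I_{k+1}|\ge(1-2^{-k})|I_k|$.

If only finitely many indices were active, $|I_k|$ would stay away from $0$. Then $\liminf_k|1-\zeta_0^k|=0$ would produce another active index. So infinitely many are active, which gives $\lambda_k\to0$ and $\sum\lambda_k=\infty$.

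If $u_k\to0$, then $f_k\to0$ and $I_k\to0$. But for large $j$, the $j$-th active index then satisfies $|I_{k+1}|\ge(1-2^{-j})|I_k|$. Together with the bound at inactive indices, this gives $\inf_k|I_k|>0$, a contradiction.
\end{proof}

\begin{remark}\label{eighth}
Parameters satisfying \eqref{P} exist if and only if $\rho L<1/8$. Necessity is Lemma \ref{geom}(a), since $\rho L=r\ell$. For $0<\rho L<1/8$ take $\gamma=8\rho/3$, $\theta_1=-1/3$ and all other $\theta_j=0$. Then $\ell<1/3$ and
\[
\Psi(s)=\tfrac1{12}(1-3\ell)\big(8-(1+3\ell)s\big)>0\qquad\text{on } [0,4].
\]
Without inertia, \eqref{P} forces $2\ell+2r\le1$ and hence $\rho L\le1/16$. Negative inertia therefore doubles the admissible range of $\rho$.
\end{remark}

No rate for $\|u_k-P_Zw^*\|$ holds uniformly over all problems, as the first example in the next proof shows. The variation of the iterates can nevertheless be bounded uniformly.

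\begin{theorem}\label{var}
Suppose that $\Psi>0$ on $[0,4]$ and that $\lambda_k=\alpha/k+O(k^{-2})$ with $\alpha>0$. Let $G$ be $L$-Lipschitz, let $F+G$ be maximally $\rho$-cohypomonotone, and let $Z\ne\emptyset$. Denote by $R$ the largest distance from $w^*,u_{1-m},\dots,u_1$ to $u^*=P_Zw^*$.
\begin{itemize}
\item[(a)] If $p\ge2$ and $p\alpha>\kappa$, then $\Var_p(u_k)\le CR$. In particular, if $2\alpha>\kappa$, the number of $\varepsilon$-fluctuations is at most $CR^2/\varepsilon^2$.
\item[(b)] If $0<\sigma\le1$ and $\sigma<\alpha/\kappa$, the residuals $v_k\in(F+G)u_k$ satisfy
\[
\frac1n\sum_{k=n+1}^{2n}\|\gamma v_k\|^2\le CR^2n^{-1-\sigma}\qquad(n\ge1).
\]
\item[(c)] If $1\le p<2$ or $p\alpha\le\kappa$, there is a problem with $G=0$ and $F$ bounded, linear and monotone for which $\Var_p(u_k)=\infty$. The order $R^2/\varepsilon^2$ in (a) is attained on problems of this kind.
\end{itemize}
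\end{theorem}

\begin{proof}
Translate so that $w^*=0$. Let
\[
M=\big((F+G)^{-1}+\rho\Id\big)^{-1},\qquad T=J_{(\gamma/\kappa)M},\qquad a=\alpha/\kappa .
\]
The map $T$ is firmly nonexpansive and fixes $u^*$. Let $\{x_k\}$ be given by \eqref{hal}, and note that $\lambda_k/\kappa=\beta_k+O(\beta_k^2)$. Put
\[
\delta_k=x_k-Tx_k,\qquad y_k=z_k-x_k,\qquad \epsilon_k=\|\delta_k\|+\beta_k(R+\|y_{k+1}\|+D_k).
\]

\emph{Step 1: comparison.} Since $f_k=z_{k+1}+O(D_k)$, the vectors $\beta_kf_k$, $x_{k+1}-Tx_k$ and $x_{k+1}-x_k$ are $O(\epsilon_k)$. The pairs $(u_{k+1}+\rho v_{k+1},\frac\gamma\kappa v_{k+1})$ and $(Tx_k,\delta_k)$ lie in the graph of $\frac\gamma\kappa M$, so their difference $(X,Y)$ satisfies $\langle X,Y\rangle\ge0$. By \eqref{res} and $\delta_k=x_k-x_{k+1}-\beta_kTx_k$,
\begin{align*}
X&=y_{k+1}-h_{k+1}-rc_{k+1}+O(\epsilon_k),\\
-Y&=y_{k+1}-y_k+\beta_k\big(y_{k+1}+O(D_k+\epsilon_k)\big).
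\end{align*}
As $y_{k+1}-y_k=c_{k+1}/\kappa+O(\epsilon_k)$, we have
\[
2\langle y_{k+1}-y_k,X\rangle=\|y_{k+1}\|^2-\|y_k\|^2+q_{k+1}/\kappa+O(\epsilon_kD_k+\epsilon_k^2).
\]
The rest of $-2\langle Y,X\rangle$ equals $2\beta_k\|y_{k+1}\|^2+O(\epsilon_kD_k+\epsilon_k^2)$, because $\beta_k(\|y_{k+1}\|+D_k)\le\epsilon_k$. Therefore
\begin{equation}\label{cmp}
(1+2\beta_k)\|y_{k+1}\|^2+q_{k+1}/\kappa\le\|y_k\|^2+C(\epsilon_kD_k+\epsilon_k^2).
\end{equation}
Define
\[
\tilde S_k=S_k+\frac\psi{m+1}\sum_{j=0}^{m-1}(m-j)\|d_{k-j}\|^2,\qquad E_k=\|y_k\|^2+\tilde S_k/\kappa .
\]
Here $\nu=0$, so Lemma \ref{storage} gives $\tilde S_{k+1}-\tilde S_k\le q_{k+1}-\frac\psi{m+1}D_k^2$ and $\tilde S_{k+1}\le CD_k^2$. Also $\|h_k\|^2\le C\tilde S_k$, so $\|u_k-x_k\|^2\le CE_k$.

Apply Young's inequality to $\epsilon_kD_k$ in \eqref{cmp}. Since $\beta_k\to0$, the terms $\beta_k^2\|y_{k+1}\|^2$, $\beta_k^2D_k^2$ and $\beta_k\tilde S_{k+1}$ can be absorbed for large $k$. We obtain $k_0$, depending only on the parameters, such that
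\begin{equation}\label{cmp2}
(1+\beta_k)E_{k+1}+C^{-1}D_k^2\le E_k+C\big(\|\delta_k\|^2+R^2k^{-2}\big),\qquad k\ge k_0 .
\end{equation}
For $k\le k_0$ we have $E_k+D_k^2\le CR^2$. This follows by induction from $u^*=J_{\gamma F}(u^*-\gamma Gu^*)$ and the Lipschitz bound of Lemma \ref{geom}(c).

Let $\sigma$ be as in (b). Iterate \eqref{cmp2}, using \eqref{prod} and applying Lemma \ref{halres} on dyadic blocks. This gives
\[
E_n\le CR^2\sum_{2^l\le n}(2^l/n)^a2^{-l\sigma}\le CR^2n^{-\sigma}.
\]
Summing \eqref{cmp2} over $[n,2n)$, we conclude that
\begin{equation}\label{shadow}
\|u_n-x_n\|^2+\sum_{k=n}^{2n-1}D_k^2\le CR^2n^{-\sigma}.
\end{equation}
By \eqref{res}, $\gamma\|v_{k+1}\|\le C(D_k+R/k)$, so (b) follows.

\emph{Step 2: proof of (a).} Choose $1/p<\sigma<\min\{a,1\}$. On $[2^i,2^{i+1}]$, the sequence $u_k-x_k$ has norm at most $CR2^{-i\sigma/2}$. By \eqref{shadow}, Lemma \ref{halres} and Cauchy--Schwarz, its length there is at most $CR2^{i(1-\sigma)/2}$. Its $p$-variation $s_i$ on this block therefore satisfies
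\[
s_i^p\le C\big(R2^{-i\sigma/2}\big)^{p-1}R2^{i(1-\sigma)/2}=CR^p2^{i(1-p\sigma)/2},
\]
which is summable in $i$. Also $\sum_i\|u_{2^i}-x_{2^i}\|\le CR$. Lemma \ref{seq}(a) gives $\Var_p(u_k-x_k)\le CR$, and Lemma \ref{halvar} gives $\Var_p(x_k)\le CR$. This proves (a).

\emph{Step 3: proof of (c).} We return to the original coordinates. In both examples $G=0$, $Z=\{0\}$, and all starting points equal $w^*$.

For $\xi>0$, let $U_k(\xi)$ be the iterates for $H=\R$, $F=\xi\Id$ and $w^*=1$. For fixed $k$, $U_k(\xi)\to1$ as $\xi\to0$. For fixed $\xi$, $U_k(\xi)\to0$ by Theorem \ref{main}. Starting from $k_1=1$, choose alternately $\xi_j\in(0,1)$ with $U_{k_j}(\xi_j)\ge\frac34$ and $k_{j+1}>k_j$ with $U_{k_{j+1}}(\xi_j)\le\frac14$. For $F=\mathrm{diag}(\xi_j)$ on the space of square-summable sequences and $w^*=(t_j)$, we get
\[
\|u_{k_{j+1}}-u_{k_j}\|\ge|t_j|/2 .
\]
If $p<2$, a choice with $\sum|t_j|^p=\infty$ gives infinite $p$-variation. Taking $N$ coordinates equal to $2\varepsilon$ and the others zero gives $N=R^2/(4\varepsilon^2)$ fluctuations.

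It remains to treat $p\ge2$ and $pa\le1$. Take $H=\CC$, $F=\ii\xi(\kappa/\gamma)\Id$ and $w^*=1$. Then $T$ is multiplication by a number $\tau=1-\ii\xi+O(\xi^2)$. The comparison sequence is $x_1=1$, $x_{k+1}=\beta_k+(1-\beta_k)\tau x_k$. Thus
\[
x_k=\sum_{j=1}^k\pi_{k,j}\tau^{k-j},\qquad \pi_{k,j}\ge0,\qquad \sum_{j\le l}\pi_{k,j}=\prod_{i=l}^{k-1}(1-\beta_i).
\]
The last product tends to $x^a$ when $k\to\infty$ and $l/k\to x\in(0,1]$. Since \eqref{shadow} is uniform in $\xi$, it follows that for each $t>0$
\[
\lim_{\xi\to0}u_{\lfloor t/\xi\rfloor}=\Phi(t):=\int_0^1e^{-\ii t(1-x)}ax^{a-1}dx=at^{-a}e^{-\ii t}\int_0^te^{\ii x}x^{a-1}dx .
\]
As $0<a<1$, the last integral tends to $\Gamma(a)e^{\ii\pi a/2}\ne0$ as $t\to\infty$. Hence $|\Phi((j+1)\pi)-\Phi(j\pi)|\ge C^{-1}j^{-a}$ for large $j$. Because $pa\le1$, this shows that $\Var_p(u_k)\to\infty$ as $\xi\to0$.

Choose $\xi_j\in(0,1)$ for which the variation is at least $4^j$. The direct sum of these problems, with anchor $(2^{-j})_j$, has infinite $p$-variation.
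\end{proof}

\section{Applications}\label{app}

In this section the parameters satisfy \eqref{P}, $\lambda_k\to0$, $\sum\lambda_k=\infty$, and each problem is assumed to have a solution. Whenever Theorem \ref{var} is invoked, its conditions on $\Psi$ and $\lambda_k$ are understood as well.

\subsection{Application to COP}
Consider the constrained optimization problem (COP) of minimizing $f+g$. Here $g:H\to\R$ has an $L$-Lipschitz gradient $G$, and $f:H\to(-\infty,+\infty]$ carries the constraints. Assume only that the sum $f+g$ is proper, convex and lower semicontinuous; both summands may be nonconvex. With $F=\partial(f+g)-G$, the sum $F+G$ is maximal monotone. Since $\gamma L<1$, the function $f+\frac1{2\gamma}\|\cdot-y\|^2$ is strongly convex, and $J_{\gamma F}=\mathrm{prox}_{\gamma f}$. Both theorems apply with $\rho=0$, and the limit is the minimizer nearest to $w^*$.

\subsection{Application to MVIP}
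Let $f$ be proper, convex and lower semicontinuous, and let $G$ be $L$-Lipschitz. The mixed variational inequality problem (MVIP) asks for $u^*$ with
\[
\langle Gu^*,u-u^*\rangle+f(u)-f(u^*)\ge0\qquad\text{for all } u\in H .
\]
This is \eqref{inc} with $F=\partial f$. Both theorems apply if $\partial f+G$ is maximally $\rho$-cohypomonotone, and Remark \ref{eighth} supplies parameters for every $\rho<1/(8L)$. For example, take $H=\CC$, $f=0$ and $Gu=Le^{\ii\varphi}u$ with $-\frac18<\cos\varphi<0$. Then $\rho=-\cos\varphi/L$, and no splitting of this problem satisfies \eqref{tranop}.

\subsection{Application to VIP}
If $f$ is the indicator of a nonempty closed convex set $K$, we obtain the variational inequality problem (VIP), with $F=N_K$ and $J_{\gamma F}=P_K$. Suppose that $H$ is finite-dimensional, so that $F+G$ is demiclosed at $0$. If $G$ is pseudomonotone on $K$, each solution $\bar u$ satisfies $\langle Gu,u-\bar u\rangle\ge0$ for all $u\in K$. Then Assumption \ref{ass} holds with $\rho=0$, and Theorem \ref{main} gives convergence to the solution nearest to $w^*$.

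\section{Conclusion}\label{con}

Positivity of $\Psi$ on $(0,4]$ is necessary and sufficient for the inertial FRAB algorithm to converge strongly on all problems satisfying Assumption \ref{ass}, for all anchoring weights with $\lambda_k\to0$ and $\sum\lambda_k=\infty$. If moreover $\Psi(0)>0$, the sum is maximally cohypomonotone and $\lambda_k=\alpha/k+O(k^{-2})$, then a uniform $p$-variation bound holds exactly for $p\ge2$ and $p\alpha>\kappa$.

These sharpness statements concern this algorithm and these problem classes. They do not rule out a larger region when $F$ and $G$ are separately monotone, and methods with inner loops tolerate larger $\rho$ when $F$ is monotone \cite{AKW}. We have not treated the variation when $\Psi(0)=0$, and our residual estimate is an averaged one rather than a last-iterate bound.

\end{document}
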